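# A direct proof that the distributionally robust multi-item newsvendor problem is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** Hanasusanto, Kuhn, Wallace and Zymler proved that the risk-averse multi-item newsvendor problem is NP-hard when the demand distribution is known only through its mean, its covariance matrix and a support set that is an ellipsoid or the whole space. Their proof relies on duality for moment problems and on the equivalence of separation and optimization. We give a short reduction from graph 3-colorability that uses neither and covers both kinds of support at once. A coloring yields an explicit demand distribution under which every order is costly. If there is no coloring, one quadratic inequality bounds the risk of ordering the mean demand. The reduction also shows that, for any fixed rational risk parameters, it is strongly NP-hard to compute the optimal value, or the worst-case conditional value-at-risk of a given order, to within a small constant absolute error.

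**Mathematics Subject Classification** 90C15 · 90C60 · 68Q17

## 1 Introduction

A multi-item newsvendor must stock several products before observing their demands. If the demand distribution is only partly known, it is natural to judge an order by its risk under the least favorable distribution that fits the available information. Scarf [12] solved this problem in closed form for one product, a risk-neutral seller, and a known mean and variance.

Hanasusanto et al. [7] study a version with many products, a risk-averse objective and a multimodal demand distribution. Their main complexity result is that this problem, and the evaluation of the worst-case conditional value-at-risk (CVaR) inside it, are NP-hard already for a single mode. They prove this for an ellipsoidal support [7, Theorem 4.1] and for an unrestricted support [7, Theorem 4.3]. Following Delage [3] and Bertsimas et al. [1], they dualize the moment problem, show that separation over the dual feasible set is hard, and invoke the equivalence of separation and optimization of Grötschel et al. [6], which rests on the ellipsoid method. The ellipsoidal case uses a theorem of Steinberg [13] on matrix norms, and the unrestricted case uses a separate reduction from the partition problem. The details are given for the worst-case CVaR over an ellipsoid, and the other cases are treated by analogy. We are not aware of another proof.

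Natarajan and Teo [10] relate the mean-covariance newsvendor problem to the Boolean quadric polytope, and Liu et al. [9] develop this connection for the worst-case CVaR. Pitowsky [11] proved that testing membership in this polytope is NP-complete; see Caprara et al. [2] for recent related results. These works point to the source of the difficulty, but our proof uses none of their theorems.

Our starting point is that $n$ centered random variables of unit variance have expected Manhattan norm at most $n$, with equality exactly when they all take values in $\{-1,1\}$. From a graph we build a correlation matrix for which equality is possible if and only if the graph is 3-colorable. This matrix must be written down without knowing a coloring. A random shift of the colors and independent random signs make this possible, because together they erase all traces of the coloring from the second moments.

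Hiding a 3-coloring by permuting its colors is a device from the zero-knowledge protocol of Goldreich et al. [5]. Kilian and Naor [8] used zero-knowledge ideas to prove that testing the consistency of pairwise statistics is hard. Bounding a worst-case expectation by a quadratic majorant goes back to Scarf [12], and quadratic majorants of the Manhattan norm are also central to [7, Theorem 4.2].

The contributions of this paper are as follows.

- We prove Theorems 4.1 and 4.3 of [7], for both the worst-case CVaR and the full newsvendor problem, by one explicit reduction. The only external result we need is the NP-completeness of 3-colorability. No duality theorem, minimax theorem or ellipsoid method is involved.
- We obtain strong NP-hardness of computing the respective values to absolute error $1/64$. This holds for any fixed rational risk parameters and with the same constant prices for all products.

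Section 2 states the model, Sect. 3 contains the proof, and Sect. 4 records two by-products.

**Notation** Vectors and matrices are set in bold, and random objects carry a tilde. We write $\boldsymbol e$ for the vector of ones, $\mathbf I$ for the identity matrix, $\mathbb Z_3$ for the integers modulo 3, and $x^+=\max(x,0)$. A *random sign* is uniformly distributed on $\{-1,1\}$.

## 2 Distributionally robust newsvendor model

We recall the model of [7]. There are $n$ products with wholesale prices $\boldsymbol c$, retail prices $\boldsymbol v$, salvage prices $\boldsymbol g$ and stock-out costs $\boldsymbol b\ge\boldsymbol 0$, where $\boldsymbol c<\boldsymbol v$ and $\boldsymbol g<\boldsymbol v$. An order $\boldsymbol x\in\mathbb R^n_+$ and a demand $\boldsymbol\xi$ result in the loss

$$L(\boldsymbol x,\boldsymbol\xi)=\boldsymbol c^\top\boldsymbol x-\boldsymbol v^\top\min(\boldsymbol x,\boldsymbol\xi)-\boldsymbol g^\top(\boldsymbol x-\boldsymbol\xi)^++\boldsymbol b^\top(\boldsymbol\xi-\boldsymbol x)^+,\tag{1}$$

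where the minimum and the positive parts are taken componentwise. The CVaR at level $\alpha\in(0,1]$ of an integrable loss $\tilde L$ under a distribution $\mathbb P$ is

$$\mathbb P\text{-CVaR}_\alpha(\tilde L)=\inf_{\beta\in\mathbb R}\Big\{\beta+\frac1\alpha\,\mathbb E_{\mathbb P}\big[(\tilde L-\beta)^+\big]\Big\}.\tag{2}$$

For $\alpha=1$ this is the expected loss.

In [7] the demand distribution is a mixture of $m$ modes, and the hardness theorems concern the special case $m=1$. The ambiguity set $\mathcal P$ then consists of all distributions supported on a set $\Xi$ that have mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma\succ\mathbf 0$. Here $\Xi$ is a nondegenerate ellipsoid or $\mathbb R^n$.

The *worst-case CVaR* of an order is

$$W_\alpha(\boldsymbol x)=\sup_{\mathbb P\in\mathcal P}\ \mathbb P\text{-CVaR}_\alpha\big(L(\boldsymbol x,\tilde{\boldsymbol\xi})\big).\tag{3}$$

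Given $\epsilon\in(0,1)$ and $\lambda\in[0,1]$, the *distributionally robust newsvendor problem* is

$$\underset{\boldsymbol x\in\mathbb R^n_+}{\text{minimize}}\quad F(\boldsymbol x)=\lambda W_\epsilon(\boldsymbol x)+(1-\lambda)W_1(\boldsymbol x).\tag{4}$$

Problems (3), with $\alpha=\epsilon$, and (4) are problems (8) and (4) of [7], respectively.

## 3 Complexity analysis

**Theorem 3.1** *Fix rational numbers $\epsilon\in(0,1)$ and $\lambda\in[0,1]$. It is strongly* NP*-hard to compute either of the following to within absolute error $1/64$:*

*(a) the worst-case CVaR $W_\epsilon(\boldsymbol x)$ of a given order $\boldsymbol x$;*

*(b) the optimal value of problem* (4).

*Both claims hold for a single mode and the prices $\boldsymbol c=2\boldsymbol e$, $\boldsymbol v=3\boldsymbol e$, $\boldsymbol g=\boldsymbol e$, $\boldsymbol b=\boldsymbol 0$. They hold if $\Xi$ is required to be a Euclidean ball contained in $\mathbb R^n_+$, and also if $\Xi=\mathbb R^n$.*

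*Remark 3.1* Hardness refers to the computation of values, as in [7, Remark 4.1]. In particular, unless P = NP, neither value can be computed to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Thus Theorem 3.1 implies Theorems 4.1 and 4.3 of [7].

We reduce from the following problem, which is NP-complete [4].

> **3-Colorability**
>
> **Instance.** A simple graph $G=(V,E)$ with $V\neq\emptyset$.
>
> **Question.** Is there a map $\kappa:V\to\mathbb Z_3$ with $\kappa(u)\ne\kappa(u')$ for all $\{u,u'\}\in E$?

Given $G$, form the index set $J=(V\cup E)\times\mathbb Z_3$ and the following *triples* of indices:

$$\begin{aligned}&\{(u,0),(u,1),(u,2)\}&&\text{for each }u\in V,\\&\{(u,k),(u',k),(f,k)\}&&\text{for each }f=\{u,u'\}\in E\text{ and }k\in\mathbb Z_3.\end{aligned}$$

Let $\mathbf B$ be the matrix with columns indexed by $J$ and with eight rows for each triple. These rows carry the eight sign patterns $(\pm1,\pm1,\pm1)$ on the triple and vanish elsewhere. There is one product for each row, so $n=8(|V|+3|E|)$. The rows come in opposite pairs and have three nonzero entries each, whence

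$$\boldsymbol e^\top\mathbf B=\boldsymbol 0^\top,\qquad\operatorname{Tr}(\mathbf B\mathbf B^\top)=3n.$$

We set

$$\delta=\frac1{12n},\qquad\rho=\frac{2n}{\epsilon},\qquad\boldsymbol\mu=\rho\boldsymbol e,\qquad\boldsymbol\Sigma=\tfrac13\mathbf B\mathbf B^\top+\delta^2\mathbf I\succ\mathbf 0.\tag{5}$$

The support $\Xi$ is either the ball of radius $\rho$ around $\boldsymbol\mu$, which lies in $\mathbb R^n_+$, or $\mathbb R^n$. The argument is the same in both cases. The set $\mathcal P$ is nonempty, as it contains the law of $\boldsymbol\mu+\mathbf B\tilde{\boldsymbol s}/\sqrt3+\delta\tilde{\boldsymbol\eta}$ when all entries of $\tilde{\boldsymbol s}$ and $\tilde{\boldsymbol\eta}$ are independent random signs. With the prices of Theorem 3.1, the loss (1) becomes

$$L(\boldsymbol x,\boldsymbol\xi)=\|\boldsymbol\xi-\boldsymbol x\|_1-\boldsymbol e^\top\boldsymbol\xi.\tag{6}$$

Let $\mathbf Q$ be the orthogonal projector onto the orthogonal complement of the range of $\mathbf B$, and define

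$$q(\boldsymbol z)=\|\boldsymbol z\|_2^2+16n\|\mathbf Q\boldsymbol z\|_2^2.$$

We first show that the absence of a coloring gives a quadratic bound on the loss.

**Lemma 3.1** *If $G$ is not 3-colorable, then*

$$2\big(\|\boldsymbol z\|_1-\boldsymbol e^\top\boldsymbol z\big)\le n-\tfrac14+q(\boldsymbol z)\qquad\forall\boldsymbol z\in\mathbb R^n.\tag{7}$$

*Proof* Write $\boldsymbol z=\boldsymbol y+\boldsymbol w$ with $\boldsymbol w=\mathbf Q\boldsymbol z$ and $\boldsymbol y=\mathbf B\boldsymbol\zeta$ for some $\boldsymbol\zeta\in\mathbb R^J$.

Suppose that $|y_i|\in(\frac12,\frac32)$ for all $i$. Consider any triple, and let $a_1\ge a_2\ge a_3$ be the absolute values of the entries of $\boldsymbol\zeta$ on it. The nonnegative numbers $a_1-a_2+a_3$ and $a_1+a_2+a_3$ are both entries of $\boldsymbol y$, so they lie in $(\frac12,\frac32)$. The first is at most $a_1$, and their difference is $2a_2$. Hence $a_1>\frac12>a_2$, that is, every triple contains exactly one index $j$ with $|\zeta_j|>\frac12$. Give each vertex $u$ the unique color $k$ with $|\zeta_{(u,k)}|>\frac12$. The edge triples ensure that adjacent vertices receive different colors, which is a contradiction.

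Thus $\big||y_i|-1\big|\ge\frac12$ for some $i$, and the same holds for the opposite row. Consequently $\sum_i(|y_i|-1)^2\ge\frac12$, or equivalently

$$2\|\boldsymbol y\|_1\le n-\tfrac12+\|\boldsymbol y\|_2^2.$$

We also have $4\|\boldsymbol w\|_1\le4\sqrt n\,\|\boldsymbol w\|_2\le\frac14+16n\|\boldsymbol w\|_2^2$. Since $\boldsymbol e^\top\boldsymbol y=0$, the left side of (7) is at most $2\|\boldsymbol y\|_1+4\|\boldsymbol w\|_1$. Adding the two estimates and using $\|\boldsymbol y\|_2\le\|\boldsymbol z\|_2$ proves (7). □

We can now separate the two kinds of graphs by their worst-case risk.

**Proposition 3.1** *Let $\alpha\in\{\epsilon,1\}$.*

*(i) If $G$ is 3-colorable, then $W_\alpha(\boldsymbol x)\ge n/\sqrt\alpha-n\rho$ for every order $\boldsymbol x$.*

*(ii) If $G$ is not 3-colorable, then $W_\alpha(\boldsymbol\mu)\le(n-\frac1{16})/\sqrt\alpha-n\rho$.*

*Proof* (i) Take a coloring $\kappa$ and extend it to $E$ by giving each edge the color that neither endpoint has. Let $\tilde t$ be uniform on $\mathbb Z_3$, let $\tilde{\boldsymbol s}\in\{-1,1\}^J$ and $\tilde{\boldsymbol\eta}\in\{-1,1\}^n$ consist of random signs, and let $\tilde\chi\in\{0,1\}$ equal $1$ with probability $\alpha$. All of these variables are independent. For $(\omega,k)\in J$ define

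$$\tilde\zeta_{(\omega,k)}=\begin{cases}\tilde s_{(\omega,k)}&\text{if }\kappa(\omega)+\tilde t=k,\\0&\text{otherwise.}\end{cases}$$

Each entry of $\tilde{\boldsymbol\zeta}$ is nonzero with probability $\frac13$, and the signs make the entries centered and uncorrelated. Moreover, every triple contains exactly one nonzero entry. Therefore $\tilde{\boldsymbol r}=\mathbf B\tilde{\boldsymbol\zeta}$ satisfies

$$\tilde{\boldsymbol r}\in\{-1,1\}^n,\qquad\mathbb E[\tilde{\boldsymbol r}]=\boldsymbol 0,\qquad\mathbb E[\tilde{\boldsymbol r}\tilde{\boldsymbol r}^\top]=\tfrac13\mathbf B\mathbf B^\top.\tag{8}$$

The demand

$$\tilde{\boldsymbol\xi}=\boldsymbol\mu+\frac{\tilde\chi}{\sqrt\alpha}\,(\tilde{\boldsymbol r}+\delta\tilde{\boldsymbol\eta})$$

has mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$, and $\|\tilde{\boldsymbol\xi}-\boldsymbol\mu\|_2\le2\sqrt{n/\alpha}\le\rho$. Its law thus belongs to $\mathcal P$.

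Put $\tilde L=L(\boldsymbol x,\tilde{\boldsymbol\xi})$. We have $(\tilde L-\beta)^+\ge\tilde\chi(\tilde L-\beta)$ and $\|\tilde{\boldsymbol\xi}-\boldsymbol x\|_1\ge\tilde{\boldsymbol r}^\top(\tilde{\boldsymbol\xi}-\boldsymbol x)$. By (6) and (8), every $\beta\in\mathbb R$ therefore satisfies

$$\beta+\frac1\alpha\mathbb E\big[(\tilde L-\beta)^+\big]\ \ge\ \mathbb E\big[\tilde L\mid\tilde\chi=1\big]\ \ge\ \mathbb E\big[\tilde{\boldsymbol r}^\top(\tilde{\boldsymbol\xi}-\boldsymbol x)-\boldsymbol e^\top\tilde{\boldsymbol\xi}\mid\tilde\chi=1\big]\ =\ \frac n{\sqrt\alpha}-n\rho.$$

(ii) Take any $\mathbb P\in\mathcal P$ and put $\tilde{\boldsymbol z}=\tilde{\boldsymbol\xi}-\boldsymbol\mu$. Since $\operatorname{Tr}(\boldsymbol\Sigma)=n+n\delta^2$ and $\mathbf Q\boldsymbol\Sigma=\delta^2\mathbf Q$, we find

$$\mathbb E_{\mathbb P}[q(\tilde{\boldsymbol z})]=n+n\delta^2+16n\delta^2\operatorname{Tr}(\mathbf Q)\le n+17n^2\delta^2\le n+\tfrac18.$$

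Apply Lemma 3.1 to $\sqrt\alpha\,\tilde{\boldsymbol z}$ and divide by $2\sqrt\alpha$. By (6), this gives

$$L(\boldsymbol\mu,\tilde{\boldsymbol\xi})\le\beta+\frac{\sqrt\alpha}2\,q(\tilde{\boldsymbol z}),\qquad\text{where}\quad\beta=\frac{n-\frac14}{2\sqrt\alpha}-n\rho.$$

As $q\ge0$, using this $\beta$ in (2) yields

$$\mathbb P\text{-CVaR}_\alpha\big(L(\boldsymbol\mu,\tilde{\boldsymbol\xi})\big)\le\beta+\frac{n+\frac18}{2\sqrt\alpha}=\frac{n-\frac1{16}}{\sqrt\alpha}-n\rho.\qquad\square$$

*Proof of Theorem 3.1* Let $\gamma=\lambda/\sqrt\epsilon+1-\lambda\ge1$ and $T=\gamma n-n\rho$. By Proposition 3.1, the numbers $F(\boldsymbol\mu)$ and $\inf_{\boldsymbol x\ge\boldsymbol 0}F(\boldsymbol x)$ are both at least $T$ if $G$ is 3-colorable, and both at most $T-\frac1{16}$ otherwise.

Compute a multiple $\tau$ of $\frac1{64}$ with $|\tau-(T-\frac1{32})|<\frac1{64}$. An estimate of either number with error at most $\frac1{64}$ exceeds $\tau$ if and only if $G$ is 3-colorable. The instance (5) and the threshold $\tau$ are computable in polynomial time, and their entries are ratios of integers bounded by a polynomial in $n$. This proves (b). Taking $\lambda=1$, for which $F(\boldsymbol\mu)=W_\epsilon(\boldsymbol\mu)$, proves (a). □

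## 4 Extensions

The same construction recovers the remaining theorem of [7, Sect. 4], namely Theorem 4.2.

**Corollary 4.1** *It is* NP*-hard to decide whether a given rational quadratic function fails to majorize the Manhattan norm on $\mathbb R^n$.*

*Proof* The function $h(\boldsymbol z)=\frac12\big(n-\frac14+q(\boldsymbol z)\big)$ has rational coefficients, which can be computed in polynomial time by Gaussian elimination. If $G$ is not 3-colorable, averaging (7) over $\boldsymbol z$ and $-\boldsymbol z$ shows that $\|\boldsymbol z\|_1\le h(\boldsymbol z)$ for all $\boldsymbol z$. If $G$ is 3-colorable, any realization $\boldsymbol r$ of the vector in (8) has $\mathbf Q\boldsymbol r=\boldsymbol 0$, so that $h(\boldsymbol r)=n-\frac18<\|\boldsymbol r\|_1$. □

*Remark 4.1* The matrix $\frac13\mathbf B\mathbf B^\top$ is the second-moment matrix of a random vector in $\{-1,1\}^n$ if and only if $G$ is 3-colorable. One direction is (8). Conversely, such a vector lies in the range of $\mathbf B$ almost surely, and the proof of Lemma 3.1 extracts a coloring from it. The reduction therefore also reproves the NP-hardness of membership in the cut polytope, an equivalent form of the hardness result of Pitowsky [11].
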